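\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Observer-Based Event-Triggered Secure Consensus: Counterexamples and a Short Proof Under Added Switching and Triggering Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theorem 1 of Wang, Zeng, Guo and Duan (arXiv:2410.18440) asserts that an adaptive event-triggered protocol drives the consensus error of a multi-agent system into an explicit ball, despite deception attacks and Markovian switching. That theorem is false as stated, so it cannot be proved at full strength: two scalar agents can satisfy all its hypotheses and diverge without any attack. This note adds a switching condition and an upper bound on the triggering threshold, neither of which can be omitted. It then gives a short proof of mean-square exponential convergence to a ball, for the same protocol and the same matrix inequalities. The claimed radius is recovered if the decay coefficients of the threshold variables are at least the design rate and the attack indicators are independent of the current observer error and attack signal. Otherwise, an explicit enlarged radius is obtained. The transient constant is uniform over attacks if the initial coupling gains are large enough.
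\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, deception attacks, Markovian switching, dynamic triggering, counterexamples
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{gents} that cooperate over a network must cope with falsified measurements, unreliable links and limited bandwidth. Wang \textit{et al.} \cite{wang} address all three with a protocol that combines a local observer, a dynamic trigger and an adaptive gain at each node. Their main theorem bounds the consensus error whenever the union of the communication graphs is connected and certain design inequalities hold. We know of no other proof or correction of it.

For integrator agents under Markovian switching and doubly stochastic consensus matrices, Matei \textit{et al.} \cite{matei} showed that strong connectivity of the union graph characterizes mean-square consensus. Unstable agents are different, because a switched system must leave its unstable modes quickly enough \cite{chatterjee}. The classical way to exploit fast switching is to add a small mode-dependent term to a Lyapunov function \cite{kushner,benaim}, and we follow it.

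Dynamic triggers of the kind used here are due to Girard \cite{girard}, as is the idea of adding the threshold variable to the Lyapunov function. Yi \textit{et al.} \cite{yi} developed them for consensus. Node-based adaptive gains were studied by Li \textit{et al.} \cite{li}, who noted that their graph-dependent Lyapunov function cannot serve as a common one under switching. The function in \cite{wang} also depends on the current Laplacian. We use instead the weighted variance about a weighted mean, a familiar device in averaging algorithms \cite{olshevsky}, and take the reciprocals of the gains as weights.

This note makes three contributions.
\begin{itemize}
\item[(1)] Three counterexamples disprove \cite[Theorem 1]{wang}. They use slow switching, a large triggering threshold and persistent attacks, respectively.
\item[(2)] Under two added conditions, on the switching and on the threshold, a corrected theorem is proved, with the qualifications on the radius and the transient given in the abstract. The reciprocal weights cancel the unequal gains, and one polarization identity handles the coupling. No edge-by-edge estimates and no Lyapunov term for the gains are needed.
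\item[(3)] Under the gain requirement of \cite{wang}, the switching condition is verified for every fixed connected graph, and for sufficiently fast switching among $s$ jointly connected graphs whose stationary probabilities are at least $1/(4s)$.
\end{itemize}

Section II fixes the model. Section III states the claim of \cite{wang} and proves the corrected theorem. Section IV gives the counterexamples, and Section V concludes.

\section{Problem Formulation}
\subsection{Notation}
There are $N\ge2$ agents and $s$ undirected graphs on them, with adjacency entries $a_{ij}(p)\in\{0,1\}$ and Laplacians $\cL_p$. Let $\lambda_2$ and $\lambda_M$ be the second smallest and the largest eigenvalue of $\hat\cL=\sum_p\cL_p$. Put $M=I_N-\one\one^T/N$ and
\[
\ell=\max_p\|\cL_p\|\le\min\{\lambda_M,N\}.
\]
Norms are Euclidean or spectral. A vector without an agent index is the stack of its $N$ components. Kronecker factors are suppressed: on stacked vectors, $\cL_p$ means $\cL_p\otimes I$, $K$ means $I_N\otimes K$, and so on.

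\subsection{System model}
The agents obey
\begin{equation}\label{plant}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,
\end{equation}
and $\delta=Mx$ is the consensus error. Initial values of the plant and the controller are deterministic. The graph in force at time $t$ has index $\sigma(t)$.

\begin{assumption}\label{a1}
The union of the $s$ graphs is connected, so that $\lambda_2>0$.
\end{assumption}
\begin{assumption}\label{a2}
With respect to a filtration $(\mathcal F_t)$, the process $\sigma$ is an irreducible Markov chain with generator $\Upsilon=[w_{pj}]$.
\end{assumption}

Let $\Pi$ be the invariant distribution, $\bar\Pi=\min_p\Pi_p$ and $\breve\Pi=\max_p\Pi_p$. Note that $s\bar\Pi\le1\le s\breve\Pi$.

\subsection{Deception attacks}
The observer of agent $i$ receives $\breve y_i=y_i+\alpha_i\varepsilon_i$, where $\alpha_i(t)\in\{0,1\}$ has mean $\bar\alpha_i$. Write $\alpha=\operatorname{diag}\{\alpha_i\}$ and $\bar\alpha=\max_i\bar\alpha_i>0$.

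\begin{assumption}\label{a3}
The processes $\alpha$ and $\varepsilon$ are progressively measurable for $(\mathcal F_t)$, and $\|\varepsilon(t)\|^2\le\tau$ for a constant $\tau>0$.
\end{assumption}

The filtration only makes explicit that the attacker cannot foresee the switching.

\section{Main Results}
We first recall the protocol of \cite{wang}. Given $P>0$, put $K=B^TP$ and $\Gamma=K^TK$. The observer is
\begin{equation}\label{observer}
\dot{\hat x}_i=A\hat x_i+Bu_i+G(\breve y_i-C\hat x_i),
\end{equation}
so its error $q=\hat x-x$ satisfies $\dot q=(A-GC)q+G\alpha\varepsilon$. Agent $i$ broadcasts at times $0=t_1^i<t_2^i<\cdots$, and $m_i(t)=\hat x_i(t_k^i)-\hat x_i(t)$ on $[t_k^i,t_{k+1}^i)$. With $\tilde\xi=-\cL_\sigma(\hat x+m)$, the controller is
\begin{equation}\label{control}
u_i=d_iK\tilde\xi_i,\qquad
\dot d_i=\begin{cases}\beta_i\|K\tilde\xi_i\|^2,&d_i<\bar d_i,\\0,&d_i\ge\bar d_i,\end{cases}
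\end{equation}
where $1<d_i(0)<\bar d_i$. Put $\bar d=\max_i\bar d_i$. With $f_i=\|Km_i\|^2-o_i\upsilon_i\|K\tilde\xi_i\|^2$, the trigger is
\begin{equation}\label{trigger}
t_{k+1}^i=\inf\{t>t_k^i:\iota_if_i(t)\ge\varpi_i(t)\},\qquad
\dot\varpi_i=-\eta_i\varpi_i-\varsigma_if_i .
\end{equation}
Here $o_i\in(0,1)$, and $\beta_i,\upsilon_i,\iota_i,\eta_i,\varsigma_i,\varpi_i(0)$ are positive. Between events, $\tilde\xi$ is read as in the controller and closed-loop equations \cite[(11), (13)]{wang}.

\begin{lemma}\label{lem}
The closed loop (\ref{plant})--(\ref{trigger}) is defined for all $t\ge0$, has $\varpi_i>0$, and is free of Zeno behavior. On each bounded interval, $x,\hat x,d_i,\varpi_i$ and their derivatives have deterministic bounds.
\end{lemma}
\begin{IEEEproof}
Fix $T$ and construct the solution on $[0,T]$ from one event or switch to the next. Since $d_i\le\bar d$, the input at time $t$ is bounded by a constant times $\sup_{t'\le t}\|\hat x(t')\|$. Gronwall's inequality therefore gives the stated bounds, regardless of the number of events.

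Between events, $\iota_if_i<\varpi_i$, so $\dot\varpi_i\ge-(\eta_i+\varsigma_i/\iota_i)\varpi_i$. Hence $\varpi_i\ge\varpi_i(0)e^{-(\eta_i+\varsigma_i/\iota_i)T}$. After an event, $m_i$ starts from zero with bounded speed, and the next event requires $\|Km_i\|^2\ge\varpi_i/\iota_i$. The events of each agent in $[0,T]$ are thus separated by a fixed positive time, and the construction reaches $T$.
\end{IEEEproof}

The matrix hypotheses \cite[(17), (18)]{wang}, written block by block, ask for $c,\kappa,\chi>0$ and $P,Q>0$ such that
\begin{gather}
A^TP+PA+\frac{\kappa}{\bar\Pi}P<\frac{c\lambda_2}{s}\Gamma,\label{H1}\\
(A-GC)^TQ+Q(A-GC)+\bar\alpha^2QGG^TQ+s\breve\Pi(2c+\bar d^2)\lambda_M^2\Gamma+s\kappa Q<0,\label{H2}\\
\chi I<\lambda_2P,\qquad \chi I<Q.\label{H3}
\end{gather}
With $\rho=(\bar d+4c)\breve\Pi N^2(N+1)$, the scalar hypotheses \cite[(19)--(22)]{wang} ask for numbers $\rho_i$ such that
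\begin{equation}\label{H4}
0<\rho_i-\varsigma_i<\eta_i\iota_i,\qquad \bar d_i>4c+o_i+1,\qquad \upsilon_i\ge1/\rho.
\end{equation}
Theorem 1 of \cite{wang} claims that (\ref{H1})--(\ref{H4}) imply, with exponential convergence,
\begin{equation}\label{claim}
\limsup_{t\to\infty}\E\|\delta(t)\|\le\sqrt{\tau/(\chi\kappa)}.
\end{equation}
Section IV disproves this claim. To state the correction, put $\kappa_0=\min\{\kappa,\eta_1,\dots,\eta_N\}$, and define $\tau_0$ by the first applicable line of
\begin{equation}\label{tau0}
\tau_0=\begin{cases}
\tau,&\text{if $\alpha(t)$ is independent of $(q(t),\varepsilon(t))$ for each $t$},\\
\tau/\bar\alpha,&\text{if $\alpha(t)$ is independent of $\varepsilon(t)$ for each $t$},\\
\tau/\bar\alpha^2,&\text{otherwise}.
\end{cases}
\end{equation}
The first line is the restrictive convention used tacitly in \cite[(25)]{wang}, where $\alpha$ is replaced by its mean.

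\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} and (\ref{H1})--(\ref{H3}) hold. Suppose that
\begin{equation}\label{T}
2\bar d\,\ell^2o_i\upsilon_i\le\bar d-1,\qquad i=1,\dots,N.
\end{equation}
Suppose also that there are $d_*\in(0,\min_i\bar d_i]$, $h\ge0$ and symmetric $N\times N$ matrices $0\le H_p\le hM$ with
\begin{equation}\label{S}
\cL_p-\sum_{j=1}^sw_{pj}H_j\ge\Big(\frac{c\lambda_2}{sd_*}+\kappa h+bh^2\Big)M,\qquad p=1,\dots,s,
\end{equation}
where $b=\bar d\,\|KAP^{-1/2}\|^2/\kappa+2\ell\bar d^2\|KB\|^2$. Then, for some constant $C_0$,
\begin{equation}\label{bound}
\E\big[\|\delta(t)\|^2+\|q(t)\|^2\big]\le\frac{\tau_0}{\chi\kappa_0}+C_0e^{-\kappa_0t},\qquad t\ge0.
\end{equation}
In particular, (\ref{claim}) holds when $\tau_0=\tau$ and all $\eta_i\ge\kappa$. If all $d_i(0)\ge d_*$, then $C_0$ depends only on the parameters and the initial data. Otherwise it may also depend on the attack.
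\end{theorem}

\begin{IEEEproof}
If $s=1$, then $\Upsilon=0$, and we may take $H_1=0$ and $h=0$. Define
\[
\psi=K\delta,\qquad \zeta=K\tilde\xi,\qquad g_i=\max\{d_i,d_*\},\qquad r_i=(1-d_i/g_i)\zeta_i,
\]
so that $u_i=g_i(\zeta_i-r_i)$. The residual $r_i$ vanishes unless $d_i<d_*$, and in that case $\|r_i\|^2\le\|\zeta_i\|^2=\dot d_i/\beta_i$. Hence
\begin{equation}\label{res}
\int_0^\infty\|r\|^2dt\le\sum_i\bar d_i/\beta_i .
\end{equation}

Let $x_*$ be the mean of the $x_i$ with weights proportional to $g_i^{-1}$, and let $z_i=x_i-x_*$. Consider $V=\bar d\lambda_2(V_1+V_2+V_3)+V_4$, with the nonnegative terms
\[
V_1=\sum_i\frac{z_i^TPz_i}{g_i},\qquad
V_2=\mu\sum_i\frac{\varpi_i}{\varsigma_i},\qquad
V_3=\psi^TH_\sigma\psi,\qquad
V_4=q^TQq,
\]
where $\mu=\ell\bar d/(\bar d-1)$. A weighted mean minimizes the corresponding weighted sum of squares, and $d_*\le g_i\le\bar d$. Therefore
\begin{equation}\label{mean}
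\delta^TP\delta\le z^TPz\le\bar dV_1,\qquad
\sum_i\frac{\|Kz_i\|^2}{g_i}\le\sum_i\frac{\|K\delta_i\|^2}{g_i}\le\frac{\|\psi\|^2}{d_*}.
\end{equation}
We bound the four terms in turn. Derivatives are taken almost everywhere.

1) \textit{Disagreement.} We have $\sum_ig_i^{-1}z_i=0$, so the terms containing $\dot x_*$ and $Ax_*$ drop out of $\dot V_1$. Moreover, $g_i^{-1}$ is nonincreasing and $\sum_i\zeta_i=0$. Thus
\[
\dot V_1\le\sum_ig_i^{-1}z_i^T(A^TP+PA)z_i+2\psi^T\zeta-2(Kz)^Tr .
\]
Since (\ref{H1}) is strict and $1/\bar\Pi\ge s$, there is $\theta>0$ with $A^TP+PA+s\kappa P+\theta\Gamma\le(c\lambda_2/s)\Gamma$. Using $-2(Kz_i)^Tr_i\le\theta\|Kz_i\|^2/g_i+\bar d\|r_i\|^2/\theta$ and (\ref{mean}), we get
\begin{equation}\label{e1}
\dot V_1\le-s\kappa V_1+\frac{c\lambda_2}{sd_*}\|\psi\|^2+2\psi^T\zeta+\frac{\bar d}{\theta}\|r\|^2 .
\end{equation}
Now $\zeta=-\cL_\sigma\hat\psi$ with $\hat\psi=\psi+Kq+Km$. Polarization, the bound $\cL_\sigma^2\le\ell\cL_\sigma$ and Young's inequality give
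\begin{align}
2\psi^T\zeta&=-\psi^T\cL_\sigma\psi-\hat\psi^T\cL_\sigma\hat\psi+(Kq+Km)^T\cL_\sigma(Kq+Km)\nonumber\\
&\le-\psi^T\cL_\sigma\psi-\frac{\|\zeta\|^2}{\ell}+\ell\bar d\,\|Kq\|^2+\mu\|Km\|^2.\label{e2}
\end{align}

2) \textit{Triggering.} Condition (\ref{T}) says that $\mu o_i\upsilon_i\le1/(2\ell)$. By (\ref{trigger}),
\begin{equation}\label{e3}
\dot V_2\le-\kappa_0V_2-\mu\|Km\|^2+\frac{\|\zeta\|^2}{2\ell}.
\end{equation}

3) \textit{Switching.} By Dynkin's formula, which applies because of the bounds in Lemma \ref{lem}, we have $\frac{d}{dt}\E V_3=\E[\cD V_3]$, where
\[
\cD V_3=\psi^T\Big(\sum_jw_{\sigma j}H_j\Big)\psi+2\psi^TH_\sigma\dot\psi .
\]
Since $\dot\psi=KA\delta+MKBu$, (\ref{mean}) and Young's inequality give
\begin{align*}
2\psi^TH_\sigma\dot\psi
&\le2h\|\psi\|\Big(\|KAP^{-1/2}\|\sqrt{\bar dV_1}+\bar d\,\|KB\|\,\|\zeta\|\Big)\\
&\le bh^2\|\psi\|^2+(s-1)\kappa V_1+\frac{\|\zeta\|^2}{2\ell}.
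\end{align*}
The last step uses that either $s\ge2$ or $h=0$. As $M\psi=\psi$ and $V_3\le h\|\psi\|^2$, condition (\ref{S}) yields
\begin{equation}\label{e4}
\cD V_3\le-\kappa V_3+\psi^T\cL_\sigma\psi-\frac{c\lambda_2}{sd_*}\|\psi\|^2+(s-1)\kappa V_1+\frac{\|\zeta\|^2}{2\ell}.
\end{equation}

4) \textit{Observer.} Put $\phi=G^TQq$. From (\ref{H2}), $s\breve\Pi\ge1$ and $\lambda_M^2\ge\lambda_2\ell$,
\begin{equation}\label{e5}
\dot V_4\le-\kappa V_4-\bar d^2\lambda_2\ell\|Kq\|^2+R,\qquad R=2\phi^T\alpha\varepsilon-\bar\alpha^2\|\phi\|^2 .
\end{equation}
We have $\E R\le\tau_0$. Indeed, in the first case of (\ref{tau0}), $\E R\le\E[2\bar\alpha\|\phi\|\|\varepsilon\|-\bar\alpha^2\|\phi\|^2]\le\tau$. In the other two, $R\le\|\alpha\varepsilon\|^2/\bar\alpha^2$, and $\E\|\alpha\varepsilon\|^2$ is at most $\bar\alpha\tau$ and $\tau$, respectively.

Add (\ref{e1})--(\ref{e4}), multiply by $\bar d\lambda_2$, and add (\ref{e5}). The explicit terms in $\psi$, $\zeta$, $Km$ and $Kq$ all cancel, leaving
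\[
\frac{d}{dt}\E V\le-\kappa_0\E V+\tau_0+\frac{\bar d^2\lambda_2}{\theta}\E\|r\|^2 .
\]
Consequently,
\begin{equation}\label{final}
\E V(t)\le e^{-\kappa_0t}\E V(0)+\frac{\tau_0}{\kappa_0}+\frac{\bar d^2\lambda_2}{\theta}\int_0^te^{-\kappa_0(t-t')}\E\|r(t')\|^2dt' .
\end{equation}
By (\ref{mean}) and (\ref{H3}), $V\ge\chi'(\|\delta\|^2+\|q\|^2)$ for some $\chi'>\chi$. If all $d_i(0)\ge d_*$, then $r=0$, and (\ref{bound}) holds with $C_0=\E V(0)/\chi$. In general, the integral in (\ref{final}) tends to zero by (\ref{res}) and dominated convergence. Since $\chi'>\chi$, the left side of (\ref{bound}) is then below $\tau_0/(\chi\kappa_0)$ after a finite time. It is bounded up to that time, so (\ref{bound}) holds for a large enough $C_0$.
\end{IEEEproof}

\begin{remark}\label{remT}
The proof does not use (\ref{H4}). If $\bar d_i>4c+o_i+1$ and $(N+1)\breve\Pi\ge2$, then $o_i<\bar d-1$ and $\rho\ge2\bar d\ell^2$. In that case (\ref{T}) follows from $\upsilon_i\le1/\rho$, which is the last inequality of (\ref{H4}) reversed. The requirement $(N+1)\breve\Pi\ge2$ is automatic when $s\le(N+1)/2$.
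\end{remark}

The next result shows when the switching condition can be met.

\begin{theorem}\label{feas}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\bar d_i>4c$ for all $i$, as implied by (\ref{H4}).
\begin{itemize}
\item[(a)] If $s=1$, then (\ref{S}) holds with $d_*=c$ and $h=0$.
\item[(b)] If $s\bar\Pi\ge1/4$, then (\ref{S}) is feasible for the generator $\omega\Upsilon$ for all sufficiently large $\omega$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Part (a) is the inequality $\cL_1\ge\lambda_2M$. For (b), put $\bar\cL=\sum_p\Pi_p\cL_p$. By irreducibility, the range of $\Upsilon$ is $\Pi^\perp$. The equations
\[
\sum_jw_{pj}S_j=\cL_p-\bar\cL,\qquad p=1,\dots,s,
\]
can therefore be solved in the space of symmetric matrices that annihilate $\one$. After adding a common multiple of $M$, we have $0\le S_p\le h_0M$ for some $h_0$. Take $H_p=S_p/\omega$, $h=h_0/\omega$ and $d_*=\min_i\bar d_i$. The left side of (\ref{S}) becomes $\bar\cL\ge\bar\Pi\lambda_2M$. As $\omega\to\infty$, the coefficient on the right tends to $c\lambda_2/(sd_*)<\lambda_2/(4s)\le\bar\Pi\lambda_2$.
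\end{IEEEproof}

\section{Counterexamples}
Each example below satisfies Assumptions \ref{a1}--\ref{a3} and (\ref{H1})--(\ref{H4}), but violates (\ref{claim}). The agents are scalar, $\hat x(0)=x(0)$, and
\[
c=1,\quad \bar d_i=6,\quad o_i=\tfrac12,\quad \eta_i=2,\quad \iota_i=1,\quad \rho_i=\rho,\quad \varsigma_i=\rho-1 .
\]
Thus $2c+\bar d^2=38$, and (\ref{H4}) holds for every $\upsilon_i\ge1/\rho$. In all three examples $\kappa_0=\kappa$.

\begin{example}[Slow switching]\label{ex1}
Let $N=s=2$. The first graph is a single edge and the second is empty, so $\cL_1=2M$, $\cL_2=0$ and $\lambda_2=\lambda_M=\ell=2$. The chain is stationary and jumps at rate $\omega$ in each direction. Take
\[
A=B=Q=\kappa=1,\quad P=5,\quad C=G=100,\quad \chi=\tfrac12,\quad \upsilon_i=1/\rho=1/60 .
\]
Inequality (\ref{H1}) reads $20<25$. The left side of (\ref{H2}) is at most $2(1-10^4)+10^4+3800+2<0$. Conditions (\ref{H3}) and (\ref{T}) also hold.

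Let $\varepsilon=0$ and $x(0)=(1,-1)^T$. With probability $\frac12e^{-\omega t}$, the graph is empty throughout $[0,t]$. On that event $u=0$ and $\|\delta(t)\|=\sqrt2e^t$. Hence
\[
\E\|\delta(t)\|\ge e^{(1-\omega)t}/\sqrt2\longrightarrow\infty\qquad\text{if }\omega<1 .
\]
So (\ref{S}) cannot be omitted from Theorem \ref{main}. The divergence does not depend on the triggering or adaptation rule. The faulty step is \cite[(24), (25)]{wang}, where the state and the current graph are treated as independent.

For comparison, take $d_*=6$, $H_1=0$, $H_2=M/\omega$ and $h=1/\omega$. Then (\ref{S}) reads $1\ge1/6+1/\omega+3630/\omega^2$, so Theorem \ref{main} applies to the same system for every $\omega\ge70$.
\end{example}

\begin{example}[Large threshold]
Keep the data of Example \ref{ex1}, but let the edge be permanent ($s=1$), and set $A=0$ and $\upsilon_i=8$. Now (\ref{H1}) reads $5<50$, and (\ref{H2})--(\ref{H4}) still hold. Condition (\ref{S}) holds by Theorem \ref{feas}.

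Here $q=0$. By symmetry, $x_2=-x_1$ and the agents have the same event times $t_k$. Between events, $\tilde\xi_1=-2x_1(t_k)$ and $\dot x_1=-10d_1x_1(t_k)$. Since $o_1\upsilon_1=4$, an event requires $|m_1|\ge4|x_1(t_k)|$, and therefore
\[
|x_1(t_{k+1})|\ge3|x_1(t_k)|.
\]
If the events stop, $|x_1|$ eventually grows at least linearly. In either case $\limsup_{t\to\infty}\|\delta(t)\|=\infty$, so (\ref{T}) cannot be omitted. The passage from (35) to (39) in \cite{wang} needs $\upsilon_i\le1/\rho$, the reverse of the stated hypothesis.
\end{example}

\begin{example}[Persistent attacks]
Take the fixed complete graph on $N$ nodes, so that $\lambda_2=\lambda_M=N$. Set
\[
A=0,\quad B=\frac1{10N},\quad C=G=1,\quad P=N,\quad Q=N^2,\quad \kappa=\frac1{200},\quad \chi=\frac{N^2}2,\quad \upsilon_i=\frac1\rho .
\]
Let the $\alpha_i$ be independent Bernoulli variables of mean $1/N$, constant in time, and let $\varepsilon_i=\sqrt{\tau/N}$. Inequality (\ref{H1}) reads $N/200<N/100$. The left side of (\ref{H2}) is $N^2(-2+1+0.38+0.005)<0$, and (\ref{H3}) is clear. Conditions (\ref{T}) and (\ref{S}) hold by Remark \ref{remT} and Theorem \ref{feas}. The radius in (\ref{claim}) is $20\sqrt\tau/N$.

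Fix a value of $\alpha$. Since $A=0$ and $C=1$, the pair $(x+\alpha\varepsilon,\hat x)$ follows the closed loop without attack. Theorem \ref{main} applies to that loop with arbitrarily small $\tau$, so $\delta(t)\to-M\alpha\varepsilon$. With probability $(1-1/N)^{N-1}\ge1/e$, exactly one agent is attacked, and then $\|M\alpha\varepsilon\|=\sqrt{\tau(N-1)}/N$. Hence
\[
\liminf_{t\to\infty}\E\|\delta(t)\|\ge\frac{\sqrt{\tau(N-1)}}{eN},
\]
which contradicts (\ref{claim}) for $N\ge3000$. Theorem \ref{main}, with $\tau_0=\tau/\bar\alpha$, gives the radius $20\sqrt{\tau/N}$. The second line of (\ref{tau0}) is therefore sharp up to an absolute constant.
\end{example}

\section{Conclusion}
The main theorem of \cite{wang} fails under its stated hypotheses. With the triggering bound (\ref{T}) and the switching condition (\ref{S}), a gain-weighted variance gives a short proof of mean-square convergence to the ball of radius $\sqrt{\tau_0/(\chi\kappa_0)}$. Neither condition can be deleted, and $\tau_0$ cannot in general be replaced by $\tau$. We do not claim that the two conditions are the weakest possible. Nor have we determined whether $\kappa_0$ can be replaced by $\kappa$ in the radius when some $\eta_i<\kappa$.

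\end{document}
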